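# Learning Low-Rank Multivariate CDFs at the Optimal Total Variation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-sampled CDF of rank $R$, in $N$ variables with $I$ levels each, is a naive Bayes model with about $RNI$ parameters. Amiridi and Sidiropoulos showed that it can be learned in total variation from a number of samples quadratic in $N$. We prove that
$$O\Big(\epsilon^{-2}\big(RNI\,\log(2+\min\{N,\log R\})+\log(1/\delta)\big)\Big)$$
samples suffice for error $\epsilon$ with probability $1-\delta$. The overhead over the parameter count is therefore at most of order $\log\log R$, however large $N$, $I$ and $1/\epsilon$ are. The result needs no separation, identifiability or minimum-weight condition, and it tolerates misspecification. For $R\le I^{N/2}$ and $\epsilon\le c/R$, it is optimal up to an absolute constant. The proof shows that, near any rank-$R$ distribution, the model is well approximated by a family with low degree in all but a small fraction of its parameters.

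## 1 Introduction

A general distribution on an $N$-dimensional grid with $I$ levels per variable has $I^N-1$ degrees of freedom. Amiridi and Sidiropoulos [1] reduce this number by fitting a rank-$R$ Canonical Polyadic Decomposition (CPD) to the grid-sampled CDF, with factors that are themselves univariate CDFs. Their Lemma 1 shows that
$$O\Big(\epsilon^{-2}\,RNI\,\big(\log(R/\epsilon)+N\log(2I)\big)\log(1/\delta)\Big)\tag{1}$$
samples suffice to learn such a model to total variation error $\epsilon$.

Parameter counting suggests $RNI/\epsilon^2$ instead, but the two standard methods each lose an unbounded factor, even when $R=2$. Selecting from a net of the model costs a factor that grows with $1/\epsilon$. Counting sign patterns avoids that loss but costs $\log N$, because the model has degree about $N$ in its parameters. Regular parametric asymptotics do not apply uniformly either, since components may coincide or have vanishing weights.

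This paper gives a bound whose overhead is controlled by the rank alone. In the low-rank regime, it determines the best coefficient of $1/\epsilon^2$ as a function of $R$, $N$ and $I$.

### 1.1 Contributions

- The main result, Theorem 1, replaces the factor $\log(R/\epsilon)+N\log(2I)$ in (1) by $\log(2+\min\{N,\log R\})$ and makes the confidence term additive. The estimator returns a valid rank-$R$ CDF.
- For bounded $R$, this gives $O((NI+\log(1/\delta))/\epsilon^2)$ samples, with no logarithm of $N$, $I$ or $1/\epsilon$.
- The proof rests on a local approximation theorem for nonnegative CPD models, Proposition 1. Its complexity bound does not depend on the radius of the neighborhood.
- A companion lower bound, Theorem 2, shows that Theorem 1 is tight when $R\le I^{N/2}$ and $\epsilon\le c/R$.

## 2 Background

### 2.1 Related work

General reductions from mixtures to their components appear in [2], and sample compression [3] reaches the parameter count up to logarithmic factors for Gaussian mixtures. For Gaussian location mixtures with bounded means and a fixed number of components, Doss et al. [4] obtain the parametric rate through local entropy.

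**Low-rank distributions:** For $N=2$, Jain and Orlitsky [5] give an efficient estimator using $O(RI\epsilon^{-2}\log^2(R/\epsilon))$ samples; see also [6]. Vandermeulen and Ledent [7] analyze higher-order low-rank histograms. Tang et al. [8] prove an $\ell_1$ lower bound of order $\sqrt{RI/M}$ for $M$ samples. Their upper bounds involve a factor $R^N$ or a balance parameter.

Pseudo-dimension bounds for tensor models [9], combined with minimum distance estimation [10], give $O(\epsilon^{-2}(RNI\log(2N)+\log(1/\delta)))$ samples. This is the best bound proportional to $1/\epsilon^2$ that we know from the published literature.

**Origins of the techniques:** Diakonikolas and Kane [11] showed that the components of certain mixtures lie near a variety of dimension $O(\log R)$, and our Lemma 2 follows their idea. Two things differ here. They use moments of squared polynomials, which are unavailable when each discrete variable is observed once; Lemma 1 replaces that step. They also produce finite covers, whereas we need rational formulas whose complexity does not depend on the accuracy.

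The estimator is a smoothed form of the test-based estimators of [10] and Baraud [12]. Lemma 4 is a version of Warren's bound [13] for two groups of variables. Related multi-degree bounds appear in [14].

### 2.2 Notation, Definitions, and Preliminaries

Throughout, $I\ge2$ and
$$d=RNI,\qquad \Lambda=\log(2+\min\{N,\log R\}),\qquad s=\lfloor\log_2R\rfloor+2.$$
Thus $2R<2^s\le4R$. The letters $C,c$ and the symbols $\lesssim$, $O(\cdot)$ refer to absolute constants.

For PMFs $P,Q$, we write $P\psi=\sum_xP(x)\psi(x)$, $d_{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\operatorname{aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. The empirical distribution of $M$ samples is $\mathbb P_M$.

**Tensor preliminaries:** As in [1], a grid-sampled CDF has rank at most $R$ if it equals $[\![\boldsymbol\lambda,\mathbf A_1,\dots,\mathbf A_N]\!]$, where $\boldsymbol\lambda\in\mathbb R^R$ is a probability vector and every column of every $\mathbf A_n$ is a CDF on $[I]$. Differencing the columns identifies these CDFs with the compact set of PMFs
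$$\mathcal M=\Big\{\sum_{h=1}^Rw_hQ_h:\ Q_h=g_{h1}\circ\cdots\circ g_{hN},\ \ w\text{ and all }g_{hn}\text{ probability vectors}\Big\}.$$
Distances between CDFs mean distances between these PMFs. The marginal of $Q_h$ on $B\subseteq[N]$ is $Q_{h,B}$.

**Standard tools:** The pseudo-dimension $\operatorname{Pdim}\mathcal F$ is the VC dimension of the sets $\{(x,u):f(x)>u\}$, $f\in\mathcal F$. It does not increase under division by a fixed positive function or composition with a nondecreasing function. We use the following results.

- *Warren [13].* The complement of the zero sets of $k\ge a$ polynomials of degree at most $L$ on $\mathbb R^a$ has at most $(CLk/a)^a$ connected components.
- *Haussler [15].* A $[-1,1]$-valued class of pseudo-dimension at most $V$, with $V\ge1$, has a $u$-cover of size at most $(C/u)^{CV}$ in $L_2$ of any probability measure, for $0<u\le1$.
- *VC inequality [10].* For a family of sets of VC dimension at most $V$, $\mathbb E\sup_A|\mathbb P_M(A)-P(A)|\le C\sqrt{V/M}$.
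- *John's theorem.* A compact symmetric convex set $K\subset\mathbb R^R$ satisfies $\mathcal E\subseteq K\subseteq\sqrt R\,\mathcal E$ for a centered ellipsoid $\mathcal E$ in its span.

We also use textbook concentration, symmetrization and chaining inequalities [16], and textbook minimax lower bound tools [17].

## 3 Methodology

### 3.1 Sample complexity of low-rank CDFs

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and*
$$M\ge C\,\frac{RNI\,\log(2+\min\{N,\log R\})+\log(1/\delta)}{\epsilon^2}.$$
*There is an estimator $\widehat P\in\mathcal M$ with the following property. Given $M$ independent samples from any distribution $P^*$ on $[I]^N$, with probability at least $1-\delta$,*
$$d_{TV}(\widehat P,P^*)\le9\min_{P\in\mathcal M}d_{TV}(P,P^*)+\epsilon.$$

In the setting of [1], $P^*\in\mathcal M$ and the error is at most $\epsilon$. The same error bound then holds for every CDF value and every box probability on the grid.

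Let $M^*(\epsilon,\delta)$ be the smallest sample size at which some estimator, not necessarily valued in $\mathcal M$, has error at most $\epsilon$ with probability at least $1-\delta$ for all $P^*\in\mathcal M$.

**Theorem 2.** *Suppose $N'=N-\lceil\log_IR\rceil\ge1$, $\epsilon\le c$ and $\delta\le1/8$. Then*
$$M^*(\epsilon,\delta)\ge c\,\frac{RN'I\,\log(2+\min\{N',\log R,\log(1/\epsilon)\})+\log(1/\delta)}{\epsilon^2}.$$

If $N\ge2$ and $R\le I^{N/2}$, then $N'\ge N/3$. The two theorems therefore give the following.

**Corollary 1.** *For $N\ge2$, $R\le I^{N/2}$, $\epsilon\le c/R$ and $\delta\le1/8$,*
$$M^*(\epsilon,\delta)=\Theta\!\left(\frac{RNI\,\log(2+\min\{N,\log R\})+\log(1/\delta)}{\epsilon^2}\right).$$

For any fixed $a>0$, the condition on $\epsilon$ can be relaxed to $\epsilon\le c$ and $\log(1/\epsilon)\ge\min\{N,\log R\}^a$, with constants depending on $a$.

### 3.2 Local modeling and interpretation

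The upper bound comes from the following description of a neighborhood of an arbitrary point of $\mathcal M$.

**Proposition 1.** *Suppose $N\ge s^8$. Let $P\in\mathcal M$, $\Delta>0$ and $0<p\le1/(16R)$. There is a class $\mathcal F$ of real functions on $[I]^N$ with*
$$\operatorname{Pdim}\mathcal F\le C\,d\,\log\log(1/p)$$
*and the following property. For every $Q\in\mathcal M$ with $\|Q-P\|_1\le\Delta$, there are $\widetilde Q\in\mathcal F$ and outer products $G_1,\dots,G_{2R}$ of nonnegative vectors such that*
$$|Q-\widetilde Q|\le\sum_{l=1}^{2R}G_l\ \text{ entrywise},\qquad P\{x:G_l(x)>p\Delta P(x)\}\le p\ \text{ for all }l.\tag{2}$$

The error in (2) scales with $\Delta$, while the pseudo-dimension bound does not depend on $\Delta$. This is why the overhead in Theorem 1 does not depend on $\epsilon$.

The construction treats the components of $Q$ according to their weights. A component whose weight is not much larger than $\Delta$ is either negligible under $P$ or has a short Taylor expansion around a component of $P$. A heavier component need not be close to any component of $P$. However, its entries can be predicted from a small set of real parameters, and we expand around that prediction. High degree then occurs only in this small set. Full proofs are in Section 6.

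## 4 Algorithmic approach

Fix a tolerance $\epsilon\in(0,1)$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. For $P,Q\in\mathcal M$ define
$$\psi_{P,Q}(x)=\operatorname{clip}\frac{Q(x)-P(x)}{\epsilon\,(Q(x)+P(x))},$$
with $0/0=0$. This equals the sign of $Q-P$ except where $|Q-P|\le\epsilon(P+Q)$. Hence
$$(Q-P)\psi_{P,Q}\ge\|Q-P\|_1-2\epsilon.\tag{3}$$

Given samples $\mathbf x_1,\dots,\mathbf x_M$, form the antisymmetric statistic
$$T(P,Q)=\frac1M\sum_{j=1}^M\psi_{P,Q}(\mathbf x_j)-\frac{P\psi_{P,Q}+Q\psi_{P,Q}}2.$$
The estimator returns any $\widehat P\in\mathcal M$ satisfying
$$\sup_{Q\in\mathcal M}T(\widehat P,Q)\le\inf_{P\in\mathcal M}\sup_{Q\in\mathcal M}T(P,Q)+\epsilon.\tag{4}$$
Cumulative sums of its factors give the CDF. Theorem 1 uses tolerance $\epsilon/18$. Like (1), the guarantee concerns sample size only; we do not claim that (4) can be solved efficiently.

## 5 Conclusions

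Rank-$R$ grid-sampled CDFs can be learned with an overhead of order at most $\log\log R$ over their parameter count, uniformly in the dimension, the grid size and the accuracy. This is optimal in the range of Corollary 1. Our bounds need not match when the accuracy is coarse relative to a very large rank, or when the rank is close to its maximum $I^{N-1}$.

## 6 Supplementary Material

### 6.1 Local approximation

Write $P=\sum_b\lambda_bP_b$ and $Q=\sum_hw_hQ_h$, with $\|Q-P\|_1\le\Delta$. By repeating components if necessary, we may assume that all $w_h>0$. Put
$$r=\lfloor R/\sqrt N\rfloor,\qquad m=\min\{R,\sqrt N\},\qquad\eta_h=3R^2\sqrt{\Delta/w_h}.$$

**Lemma 1.** *One can remove at most $m$ exceptional coordinates from $[N]$ so that the remaining maximal intervals, called blocks, have the following property. For each block $B$ there is a set $J_B\subseteq[R]$ of at most $r$ pivots such that every $Q_{h,B}$ is within $\ell_1$ distance $\eta_h$ of*
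$$W_B=\operatorname{span}\big(\{P_{b,B}:b\in[R]\}\cup\{Q_{j,B}:j\in J_B\}\big).$$

**Proof.** For $B\subseteq[N]$, define the compact symmetric convex set
$$K_B=\Big\{(\sqrt{w_h}\,Q_{h,B}\phi)_{h\in[R]}:\ \phi:[I]^B\to[-1,1],\ \ P_{b,B}\phi=0\text{ for all }b\Big\}.$$
Suppose $B,B'$ are disjoint, and $u\in K_B$, $u'\in K_{B'}$ come from $\phi,\phi'$. Conditional independence gives $\langle u,u'\rangle=Q(\phi\phi')$ and $P(\phi\phi')=0$. Therefore
$$|\langle u,u'\rangle|\le\Delta.\tag{5}$$

Set $\sigma=\sqrt{2R\Delta}$. Call $B$ *wide* if $K_B$ contains the Euclidean ball of radius $\sigma$ in some $(r+1)$-dimensional subspace. By (5), $k$ disjoint wide sets supply $k(r+1)$ unit vectors whose pairwise inner products are at most $1/(2R)$ in absolute value. Any $R+1$ of them would have a strictly diagonally dominant Gram matrix, which is impossible in $\mathbb R^R$. So $k\le R/(r+1)\le m$.

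Scan the coordinates in order, extending the current interval until it becomes wide. Then declare its last coordinate exceptional and start a new interval. This produces at most $m$ exceptional coordinates, and no block is wide.

For a block $B$, the John ellipsoid of $K_B$ has at most $r$ semi-axes of length at least $\sigma$. Let $E$ be their span. Every $u\in K_B$ can be written as $v+z$ with $v\in E$ and $\|z\|_2\le\sqrt R\sigma$.

In a basis matrix of $E$, choose $\dim E$ rows $J_B$ of maximal absolute determinant. Cramer's rule gives $\|v\|_\infty\le r\|v_{J_B}\|_\infty$ on $E$. If $u$ vanishes on $J_B$, it follows that
$$\|u\|_\infty\le(r+1)\sqrt R\sigma\le3R^2\sqrt\Delta.$$
Thus $|Q_{h,B}\phi|\le\eta_h$ whenever $\|\phi\|_\infty\le1$ and $\phi\perp W_B$. The claim follows by $\ell_1$–$\ell_\infty$ duality. ∎

We next turn closeness to a subspace into explicit formulas. Let $|S|=s$, and let $v(x)=\bigotimes_{n\in S}(x_n,1-x_n)\in\mathbb R^{2^s}$. Given points $a^1,\dots,a^q$ with $q<2^s$, and $\mu>0$, set
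$$\Pi=\mu\Big(\mu\,\mathrm{Id}+\sum_bv(a^b)v(a^b)^T\Big)^{-1},\qquad F(x)=\Pi v(x).$$
The map $F$ is affine in each $x_n$. Write $\partial_AF$ for its mixed derivative in the coordinates of $A$. For $n\in S$ and $0\le k<s$, define $\alpha$, $\beta$ and $\Phi_{n,k}$ by
$$(\partial_AF(x))_{A\subseteq S\setminus\{n\},\,|A|=k}=\alpha+x_n\beta,\qquad\Phi_{n,k}=-\frac{\langle\alpha,\beta\rangle}{\|\beta\|_2^2}.$$

The function $\Phi_{n,k}$ does not involve $x_n$. Scalar factors in $\Pi$ cancel, so the inverse can be replaced by the adjugate. Hence $\Phi_{n,k}$ is a ratio of polynomials of degree at most $4s2^s$ in $(x_{S\setminus\{n\}},a^1,\dots,a^q,\mu)$.

**Lemma 2.** *Suppose $x\in[0,1]^S$, and $v(x)$ is within $\ell_1$ distance $\eta\in(0,8^{-s}]$ of the span of the $v(a^b)$. For every sufficiently small $\mu>0$, some $\Phi_{n,k}$ has positive denominator and satisfies*
$$|x_n-\Phi_{n,k}|\le4\sqrt s\,\eta^{1/s}.$$

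**Proof.** Let $E_k=\sum_{A\subseteq S,|A|=k}\|\partial_AF(x)\|_2^2$. As $\mu\to0$, $\Pi$ tends to the projection onto the orthogonal complement of the span. So $E_0\le4\eta^2$ for small $\mu$.

Since $q<2^s$, $\Pi$ has operator norm one. The vectors $v(\xi)$, $\xi\in\{0,1\}^S$, form the standard basis, so some $\xi$ has $\|F(\xi)\|_2^2\ge2^{-s}$. Expanding $F(\xi)$ around $x$ and using Cauchy–Schwarz gives $\sum_kE_k\ge4^{-s}$. Thus $E_{k^*}\ge8^{-s}$ for some $k^*\ge1$.

Let $\theta=(4\eta^28^s)^{1/s}$. Then $\theta<1$ and $\theta\le16\eta^{2/s}$. There is $k<k^*$ with $E_{k+1}>0$ and $E_k\le\theta E_{k+1}$. Otherwise, descending from $k^*$ would give $E_0>\theta^s8^{-s}=4\eta^2$.

For this $k$, the values $\|\beta\|_2^2$ sum over $n\in S$ to $(k+1)E_{k+1}$. Choose $n$ with $\|\beta\|_2^2\ge E_{k+1}/s$. Then
$$|x_n-\Phi_{n,k}|=\frac{|\langle\alpha+x_n\beta,\beta\rangle|}{\|\beta\|_2^2}\le\frac{\sqrt{E_k}}{\|\beta\|_2}\le\sqrt{s\theta}.\qquad∎$$

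Now let $g=(g_n)$ be probability vectors, let $\hat g=(\hat g_n)$ be arbitrary real vectors, and put $e_n=g_n-\hat g_n$. We call $\hat g$ the *center*. Let $\operatorname{Tay}_L(\hat g,e)$ be the part of $(\hat g_1+e_1)\circ\cdots\circ(\hat g_N+e_N)$ of degree at most $L$ in $e$. With $0/0=0$, define
$$D(g,\hat g)=\sum_n\Big(\Big|\sum_ie_n(i)\Big|+\sum_i\frac{e_n(i)^2}{g_n(i)+|e_n(i)|}\Big).$$
Always,
$$D(g,\hat g)\le2\sum_n\|e_n\|_1.\tag{6}$$

If the $\hat g_n$ are probability vectors, then $D\le4\sum_n\|\sqrt{g_n}-\sqrt{\hat g_n}\|_2^2$. The affinity of the two product distributions is $\prod_n(1-\frac12\|\sqrt{g_n}-\sqrt{\hat g_n}\|_2^2)$, so
$$D(g,\hat g)\le8\log\big(1/\operatorname{aff}(g_1\circ\cdots\circ g_N,\ \hat g_1\circ\cdots\circ\hat g_N)\big).\tag{7}$$

**Lemma 3.** *For $\rho\ge2$, there are outer products $G_\pm$ of nonnegative vectors with*
$$|g_1\circ\cdots\circ g_N-\operatorname{Tay}_L(\hat g,e)|\le G_++G_-,\qquad\|G_\pm\|_1\le\rho^{-L}e^{24\rho^2D(g,\hat g)}.$$

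**Proof.** Put $\kappa=2\rho$. Apply Cauchy's estimate on $|z|=\rho$ to $\prod_n(\hat g_n+ze_n)(x_n)$, and set $\zeta=z-1$. The remainder at $x$ is then at most
$$\rho^{-L}\max_{|\zeta|\le\kappa}\prod_n|g_n(x_n)+\zeta e_n(x_n)|.$$

Consider a single entry, and drop its indices. If $g>0$ and $\kappa|e|\le g$, then
$$|g+\zeta e|\le g\exp\Big(\operatorname{Re}\zeta\,\frac eg+\frac{\kappa^2e^2}{2g^2}\Big).$$
Let $\gamma_\pm$ be the right side at $\operatorname{Re}\zeta=\pm\kappa$. For every other entry, $|g+\zeta e|\le2\kappa|e|=:\gamma_\pm$.

The product of these bounds is monotone in $\operatorname{Re}\zeta$. So the entrywise inequality holds with $G_\pm=\rho^{-L}\gamma_{1,\pm}\circ\cdots\circ\gamma_{N,\pm}$.

Using $\exp(y+y^2/2)\le1+y+3y^2$ for $|y|\le1$ in the first case, and $g\le\kappa|e|$ in the second, we get
$$\gamma_\pm\le g\pm\kappa e+6\kappa^2\frac{e^2}{g+|e|}.$$
Summing over symbols and multiplying over $n$ gives $\|G_\pm\|_1\le\rho^{-L}\exp(6\kappa^2D)$. ∎

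**Lemma 4.** *Let $q_1,\dots,q_k$ be polynomials in $(z,y)\in\mathbb R^a\times\mathbb R^b$, with $k\ge a+b$. Suppose they have degree at most $L\ge1$ in $z$ and at most $L'\ge1$ in $y$. Then the vector $(\mathbf 1\{q_j>0\})_{j\le k}$ takes at most $(CLk/(a+b))^{a+b}(L')^b$ values.*

**Proof.** Choose one witness point for each pattern. Subtract a small positive constant from the $q_j$, so that the patterns are unchanged and no $q_j$ vanishes at a witness. Rescale so that all witnesses have $z\in(-1,1)^a$.

Substitute $z_i=\mathsf T(\zeta_i)$, where $\mathsf T$ is the Chebyshev polynomial of degree $L'$. Add the $a$ polynomials $\mathsf T(\zeta_i)^2-1$. All degrees are now at most $2LL'$.

Each witness has $(L')^a$ preimages, and these are separated by the zero sets of the added polynomials. Preimages of different witnesses are separated by the zero sets of the $q_j$. By Warren's theorem, the number of patterns times $(L')^a$ is at most $(CLL'k/(a+b))^{a+b}$. ∎

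**Proof of Proposition 1.** Let $t=\log(1/p)$, so that $s\le2t$. Put
$$\eta_0=(2R)^{-12s},\qquad L=\lceil C_0t^2\rceil,$$
where $C_0$ is a large absolute constant. Call $h$ *heavy* if $\eta_h\le\eta_0$, and *light* otherwise.

We will discard some light components, choose a center $\hat g_h$ for each retained component, and set
$$\widetilde Q=\sum_{h\text{ retained}}w_h\operatorname{Tay}_L(\hat g_h,e_h),\qquad e_h=g_h-\hat g_h.\tag{8}$$
The centers are described by discrete data, called the *type*, and a vector $y$ of real parameters. For a fixed type, every entry of every center will be a fixed rational function of $y$.

Each component contributes at most two tensors $G_l$. By Markov's inequality, the probability bound in (2) holds for any $G_l$ with $\|G_l\|_1\le p^2\Delta$.

*Step 1: light components.* A light component has $w_h\le\Gamma\Delta$, where $\Gamma=9R^4\eta_0^{-2}$ and $\log\Gamma=O(t^2)$. Let $a_0=p^{3/2}/(R\sqrt\Gamma)$.

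If $\operatorname{aff}(Q_h,P_b)\le a_0$ for all $b$, discard $h$ and take $G_l=w_hQ_h$. This is allowed because Markov's inequality for $\sqrt{Q_h/P}$ gives
$$P\{w_hQ_h>p\Delta P\}\le\sqrt{\Gamma/p}\,\operatorname{aff}(Q_h,P)\le\sqrt{\Gamma/p}\,Ra_0=p.$$

Otherwise, use the factors of some $P_b$ with $\operatorname{aff}(Q_h,P_b)>a_0$ as the center. By (7), $D=O(t^2)$. Lemma 3 with $\rho=2$ bounds the weighted remainder by two tensors, each of mass at most $\Gamma\Delta2^{-L}e^{96D}\le p^2\Delta$.

*Step 2: centers for heavy components.* We construct centers satisfying
$$D(g_h,\hat g_h)\le\eta_h^{1/(2s)}.\tag{9}$$

Apply Lemma 1, which gives at most $2m$ blocks. The type records the exceptional coordinates, the pivot sets, the heavy components and the choices in Step 1. These have $e^{O(d)}$ possibilities, since $\log R\le N$.

Put into $y$ the factors of all components on the exceptional coordinates, and the factors of the pivots on their blocks. This uses at most $mRI+rNI\le2d/\sqrt N$ parameters. On exceptional coordinates, set $\hat g_{hn}=g_{hn}$. On the blocks there are two cases.

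*Case A: $NI\ge R^4$.* Here $R^3\log(2N)\lesssim d$. The type records which of the following alternatives applies to each heavy $h$.

Suppose first that $\eta_h\le N^{-2}$. For each block, put into $y$ the at most $2R$ coefficients of an element of $W_B$ within $\eta_h$ of $Q_{h,B}$. Let the $\hat g_{hn}$ be the univariate marginals of that element. They have degree at most two in $y$. By (6), $D\le2N\eta_h\le2\sqrt{\eta_h}$, which implies (9). In total this adds at most $4R^3$ parameters.

Suppose instead that $\eta_h>N^{-2}$. Then $N>\eta_0^{-1/2}>R^2$, so $r=0$ and $W_B$ depends only on $B$ and $P$. Take a power of two $u\in[\eta_h,2\eta_h)$. Among product PMFs on $B$ within $u$ of $W_B$, fix a maximal $5u$-separated set in $\ell_1$, depending only on $(B,u,P)$.

The nearest points in $W_B$ to the members of this set are $3u$-separated and have norm at most two. A volume bound therefore limits its size to $(3N^2)^R$. Use a member within $5u$ of $Q_{h,B}$ as the center on $B$. Its affinity with $Q_{h,B}$ is at least $1-5\eta_h$. Summing (7) over blocks gives $D\le160R\eta_h$, which implies (9). Recording the scales and the chosen members adds $O(R^3\log N)=O(d)$ to the logarithm of the number of types.

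In Case A, (8) has degree at most $L'=2N$ in $y$, and $(\dim y)\log L'\lesssim d$.

*Case B: $NI<R^4$.* Fix a heavy $h$, a block $B$ and a symbol $i$, and put $x_n=g_{hn}(i)$. For any $s$-subset $S\subseteq B$, marginalize to $S$ and retain only whether each variable equals $i$. This contracts $\ell_1$ distance and preserves product structure. So Lemma 2 applies with $\eta=\eta_h$ and $q\le2R$.

The entries of the points $a^b$ are either constants determined by $P$ or pivot entries already in $y$. Choose one $\mu$ small enough for all of the finitely many $(h,B,i,S)$, and add it to $y$. Each $S$ then contains a coordinate $n$ that is *predicted* by $S\setminus\{n\}$, through some $\Phi_{n,k}$, to within $4\sqrt s\,\eta_h^{1/s}$.

Let $U\subseteq B$ be the untreated coordinates, initially all of $B$. If $|U|\ge s$, double counting gives an $(s-1)$-subset $S'\subseteq U$ that predicts at least
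$$\binom{|U|}s\Big/\binom{|U|}{s-1}=\frac{|U|-s+1}s$$
other coordinates of $U$. Put $x_{S'}$ into $y$ and use these exact values in the center. Use the predictions as the center entries of the predicted coordinates. Then remove both sets from $U$.

Each round shrinks $U$ to at most $(1-1/s)|U|$ elements. After $O(s\log N)=O(s^2)$ rounds, fewer than $s$ coordinates remain. Put their exact values into $y$ and into the center.

For each entry, the type records its round and either the index $k$ of its formula or the fact that it is exact. This adds $O(d\log s)$ to the logarithm of the number of types. Each triple $(h,B,i)$ uses $O(s^3)$ exact entries, so $\dim y\lesssim ds^3/\sqrt N$. By (6),
$$D\le8NI\sqrt s\,\eta_h^{1/s}\le8R^4\sqrt s\,(2R)^{-6}\,\eta_h^{1/(2s)},$$
which implies (9).

After multiplication by the product of all denominators, (8) is a polynomial of degree at most $L'=O(dsR)$ in $y$. Since $d<R^5$, we have $\log L'=O(s)$. The assumption $N\ge s^8$ now gives $(\dim y)\log L'\lesssim ds^4/\sqrt N\le d$.

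*Step 3: heavy remainders.* Apply Lemma 3 with $\rho=\eta_h^{-1/(4s)}\ge2$. By (9) and $w_h=9R^4\Delta/\eta_h^2$, the two weighted dominating tensors each have mass at most
$$9e^{24}R^4\Delta\,\eta_h^{L/(4s)-2}\le9e^{24}R^4\Delta\,(2R)^{24s-3L}\le p^2\Delta.$$
Together with Step 1, this proves (2).

*Step 4: pseudo-dimension.* Let $\mathcal F$ consist of all functions (8), over all types, all real $z=(w_h,e_h)_h$, and all $y$ with positive denominators.

Pad the parameter vectors to common lengths $a=R+d$ and $b\lesssim d$, where $b\log L'\lesssim d$. The number $Z$ of types satisfies $\log Z\lesssim d\log t$. If $k\ge a+b$ points are pseudo-shattered, clearing denominators and applying Lemma 4 gives
$$2^k\le Z\Big(\frac{C(L+1)k}{a+b}\Big)^{a+b}(L')^b.$$
Since $(k/(a+b))^{a+b}\le C^{a+b}2^{k/2}$, we conclude that
$$k\lesssim\log Z+d\log L+b\log L'\lesssim d\log t.\qquad∎$$

### 6.2 Sample Complexity

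The exceptional sets in (2) depend on $Q$. We first show that none of them can capture many samples.

**Lemma 5.** *Let $\mathcal A$ have VC dimension at most $V$, with $V\ge1$. Suppose $P(A)\le p\le1/4$ for all $A\in\mathcal A$. For samples from $P$,*
$$\mathbb E\sup_{A\in\mathcal A}\mathbb P_M(A)\lesssim V/M+\sqrt p.$$

**Proof.** Let $M_1=\lceil V/p^2\rceil$. For $M\ge M_1$, use the VC inequality.

Otherwise, draw $M_1$ samples and select $M$ of them without replacement. Let $q=\sup_A\mathbb P_{M_1}(A)$, so that $\mathbb Eq\lesssim p$. By Sauer's lemma, $\mathcal A$ has at most $(2e/p^2)^V$ traces on the larger sample.

Condition on that sample. By Hoeffding's comparison with sampling with replacement, the number $Y_A$ of selected points in $A$ satisfies $\mathbb Ee^{\lambda Y_A}\le\exp(Mqe^\lambda)$ for $\lambda>0$. Therefore
$$\mathbb E\max_AY_A\le\frac{V\log(2e/p^2)+Me^\lambda\,\mathbb Eq}{\lambda}.$$
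Take $\lambda=\frac12\log(1/p)$. ∎

**Lemma 6.** *Let $P\in\mathcal M$, $M\ge d$ and $j\ge0$. Put $\Psi_j=\{\psi_{P,Q}:Q\in\mathcal M,\ \|Q-P\|_1\le2^j\epsilon\}$. For samples from $P$,*
$$\mathbb E\sup_{\psi\in\Psi_j}(\mathbb P_M-P)\psi\lesssim\sqrt{d\Lambda(1+j)/M}.$$

**Proof.** Work on the support of $P$. There $\psi_{P,Q}=\chi(Q/P)$, where
$$\chi(v)=\operatorname{clip}\frac{v-1}{\epsilon(v+1)}\quad(v\ge0),\qquad\chi(v)=-1\quad(v<0).$$
The function $\chi$ is nondecreasing and $(2/\epsilon)$-Lipschitz.

Let $\Delta=2^j\epsilon$ and $p_i=2^{-4i-2j}/(16R^2)$ for $i\ge0$. There are classes $\mathcal F_i$ satisfying (2) with $p=p_i$ and
$$\operatorname{Pdim}\mathcal F_i\lesssim d\Lambda(1+i+j).$$
For $N\ge s^8$, this is Proposition 1. For $N<s^8$, take $\mathcal F_i=\mathcal M$ and $G_l=0$; Warren's theorem gives $\operatorname{Pdim}\mathcal M\lesssim d\log(2N)\lesssim d\Lambda$.

The sets $\{G>P\}$, with $G=\gamma_1\circ\cdots\circ\gamma_N$ nonnegative, have VC dimension at most $NI$. Indeed, zero entries of the $\gamma_n$ can be replaced by small positive numbers without changing the set. The set is then $\{\sum_n\log\gamma_n(x_n)>\log P(x)\}$, a positivity set of an affine family of dimension at most $NI$.

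Let $b_i$ be $2R$ times the largest empirical mass of such a set with $P$-mass at most $p_i$. Lemma 5 gives $\mathbb Eb_i\lesssim d/M+4^{-i}$. By (2), outside a set of empirical mass at most $b_i$,
$$|\psi_{P,Q}-\chi(\widetilde Q/P)|\le4Rp_i2^j\le2^{-i}.$$

Haussler's theorem now yields a $[-1,1]$-valued cover of $\Psi_j$ in $L_2(\mathbb P_M)$, of radius $r_i$ and size at most $Z_i$, where
$$r_i=2^{1-i}+2\sqrt{b_i},\qquad\log Z_i=Cd\Lambda(1+i+j)(1+i).$$

Let $i_0$ be the largest $i$ with $2^{-i}\ge\sqrt{d/M}$. Then $\mathbb Er_i\lesssim2^{-i}$ for $i\le i_0$. Symmetrize, chain through these covers conditionally on the sample, and take expectations. The expected supremum is at most a constant times
$$\mathbb Er_{i_0}+\sqrt{\frac{\log Z_0}M}+\sum_{i=1}^{i_0}\mathbb E(r_i+r_{i-1})\sqrt{\frac{\log Z_i}M}\ \lesssim\ \sqrt{\frac{d\Lambda(1+j)}M}.\qquad∎$$

**Proof of Theorem 1.** Choose $P\in\mathcal M$ closest to $P^*$, and let $\omega=d_{TV}(P,P^*)$. Couple the observations independently with samples from $P$, so that each pair differs with probability $\omega$. Except with probability $e^{-2M\epsilon^2}$, at most a fraction $\omega+\epsilon$ of the pairs differ. Let $\mathbb P_M$ refer to the samples from $P$.

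For large $C$, Lemma 6 bounds the expected supremum over $\Psi_j$ by $2^j\epsilon/16$ for every $j$. By McDiarmid's inequality, that supremum exceeds $2^j\epsilon/8$ with probability at most $\exp(-4^jM\epsilon^2/512)$. All these failure probabilities together sum to at most $\delta$. On the remaining event,
$$(\mathbb P_M-P)\psi_{P,Q}\le\tfrac14(\epsilon+\|Q-P\|_1)\qquad\text{for all }Q\in\mathcal M.$$

Combining this with the coupling and (3) gives
$$T(P,Q)\le2\omega+4\epsilon-\tfrac14\|Q-P\|_1.\tag{10}$$
By (4) and (10), $-T(P,\widehat P)=T(\widehat P,P)\le2\omega+5\epsilon$. Applying (10) to $Q=\widehat P$ gives $\frac14\|\widehat P-P\|_1\le4\omega+9\epsilon$.

Hence $d_{TV}(\widehat P,P^*)\le9\omega+18\epsilon$. Replacing $\epsilon$ by $\epsilon/18$ finishes the proof. ∎

### 6.3 Lower bound

**Proof of Theorem 2.** Notation introduced here is local to this section.

First let one variable be Bernoulli with mean $\frac12\pm2\epsilon$, and let the others be constant. The Bretagnolle–Huber two-point bound gives $M^*\gtrsim\epsilon^{-2}\log(1/\delta)$.

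For the other term we use the following reduction. Suppose $Z\ge4$ members of $\mathcal M$ have densities $f$ with respect to a probability measure $\nu$, and
$$\|f-1\|_{L_4(\nu)}\lesssim\gamma,\qquad\|f-f'\|_{L_2(\nu)}\gtrsim\gamma\quad(f\ne f').\tag{11}$$
Hölder's inequality gives $\|f-f'\|_1\ge\|f-f'\|_2^3/\|f-f'\|_4^2\gtrsim\gamma$. Each Kullback–Leibler divergence to $\nu$ is $O(\gamma^2)$. Taking $\gamma$ to be a large constant times $\epsilon$, Fano's inequality yields $M^*\gtrsim\epsilon^{-2}\log Z$.

Use the first $\lceil\log_IR\rceil$ variables to label up to $R$ equally likely groups. On each of the other $N'$ variables, use the symbols $(i,\sigma)\in[\lfloor I/2\rfloor]\times\{\pm1\}$, and let $U$ be uniform on these. The measure $\nu$ chooses a group uniformly and then samples from $U$.

Put $K=N'\lfloor I/2\rfloor$. For $a\in[-1,1]^K$, define the product density
$$L_a=\prod_{n=1}^{N'}(1+\sigma_na_{n,i_n})$$
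with respect to $U$. Let $\langle a_n,a_n'\rangle$ be the average of $a_{ni}a'_{ni}$ over $i$, and let $|a|^2=\sum_n\langle a_n,a_n\rangle$. In the expansion of $L_a$, terms involving different sets of signs $\sigma_n$ are orthogonal. Hence
$$\langle L_a,L_{a'}\rangle_{L_2(U)}=\prod_n(1+\langle a_n,a_n'\rangle).$$

*The parameter count.* Use $R$ groups, each with one density $L_a$, where $a\in\{\pm\beta\}^K$ and $\beta=\gamma/\sqrt{N'}$. Then
$$\|L_a-1\|_4^4=(1+6\beta^2+\beta^4)^{N'}-4(1+3\beta^2)^{N'}+6(1+\beta^2)^{N'}-3=O(\gamma^4),$$
because the terms of order zero and one in $\beta^2$ cancel.

The Varshamov–Gilbert bound gives at least $e^{RK/8}$ sign assignments that differ pairwise in at least a quarter of their entries. The degree-one terms give $\|L_a-L_{a'}\|_2\ge|a-a'|$, so (11) holds. Thus $M^*\gtrsim RN'I/\epsilon^2$; when $RK$ is bounded, this follows from the two-point bound instead.

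*The logarithmic factor.* Fix $\rho=e^{-200}$, then a large constant $k_0$, then a small constant $c_0$. Let
$$k=\big\lfloor c_0\min\{\sqrt{N'},\log R,\log(1/\epsilon)\}\big\rfloor.$$
If $k<k_0$, the preceding bound suffices. Otherwise, set
$$\beta^2=k/N',\qquad H=\lceil e^{25k}\rceil,\qquad G=\lfloor R/(H+1)\rfloor.$$
Then $GH\ge R/4$ and $\gamma\sqrt H\le1$.

Let $\mathcal V$ be a maximal $1$-separated subset of $[\beta,(1+\rho)\beta]^K$ in the norm $|\cdot|$. The unit ball has volume at most $(2\pi e/N')^{K/2}$, so
$$|\mathcal V|\ge(\rho^2k/(2\pi e))^{K/2}\ge k^{K/4}.$$

Take independent uniform sign vectors $\xi_1,\dots,\xi_H\in\{\pm1\}^K$. An *assignment* chooses $b_1,\dots,b_H\in\mathcal V$ separately in each of $G$ groups. With $a_h$ the entrywise product of $\xi_h$ and $b_h$, the density in that group is
$$f=1+\frac\gamma{\sqrt H}\sum_{h=1}^HY_h,\qquad Y_h=\frac{L_{a_h}-1}{\|L_{a_h}\|_2}.$$
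Since $\gamma\sqrt H\le1$, this is a mixture of $H+1$ products. So every assignment defines a member of $\mathcal M$.

*Fourth moments.* Fix an assignment and a point. The $Y_h$ are independent and centered as functions of the signs, and
$$\mathbb E_\xi Y_h^2\le m_h:=\prod_n\frac{1+b_{h,n,i_n}^2}{1+\langle b_{h,n},b_{h,n}\rangle}.$$
We have $\|m_h\|_2^2\le e^{16k^2/N'}\le2$ and $\|Y_h\|_4^4\le e^{25k}+1\le2H$. Consequently
$$\mathbb E_\xi\Big\|\sum_hY_h\Big\|_4^4\le2H^2+3\Big\|\sum_hm_h\Big\|_2^2\le8H^2.$$

By Hoeffding's inequality, $|\xi_h^T\xi_{h'}|\le\rho K$ for all $h\ne h'$, except with probability at most $H^2e^{-\rho^2K/2}\le1/4$. Applying Markov's inequality twice, fix signs with this property for which at least half of the assignments have $\|f-1\|_{L_4(\nu)}^4\le32\gamma^4$.

*Separation.* Let $\ell_a=L_a/\|L_a\|_2$. Let $\Pi$ be the orthogonal projection onto the terms involving at least $k/4$ of the signs $\sigma_n$.

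The quantity $\|\ell_a-\Pi\ell_a\|_2^2$ is the probability that a sum of independent Bernoulli variables, with means $\langle a_n,a_n\rangle/(1+\langle a_n,a_n\rangle)$, is below $k/4$. The sum has mean at least $k/2$, so Chebyshev's inequality bounds this probability by $8/k$.

For distinct choices $a,a'$ with the same index $h$, we have $|a-a'|\ge1$. The squared sine of the angle between $(1,a_n)$ and $(1,a_n')$ is at least $\frac14\langle a_n-a_n',a_n-a_n'\rangle$. Thus $\langle\ell_a,\ell_{a'}\rangle\le e^{-1/8}$, and for $k\ge k_0$,
$$\|\Pi(\ell_a-\ell_{a'})\|_2\ge1/3.\tag{12}$$

For choices with different indices $h$, put $t_n=\langle a_n,a_n'\rangle$. Then $|\sum_nt_n|\le4\rho k$ and $\sum_nt_n^2\le16k^2/N'\le\rho^2$. On the circle $|z|=1/\rho$,
$$\Big|\prod_n(1+zt_n)\Big|\le\exp\Big(|z|\,\Big|\sum_nt_n\Big|+\frac{|z|^2}2\sum_nt_n^2\Big)\le e^{5k}.$$
Cauchy's estimate on the coefficients of degree at least $k/4$ gives
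$$|\langle\Pi\ell_a,\Pi\ell_{a'}\rangle|\le2\rho^{k/4}e^{5k}\le\frac1{100H}.\tag{13}$$

Suppose two assignments differ in $j$ positions within a group. By (12) and (13), in that group
$$\|f-f'\|_2^2\ge\|\Pi(f-f')\|_2^2\ge\frac{\gamma^2}H\Big(\frac j9-\frac{4j}{100}\Big)\ge\frac{\gamma^2j}{15H}.$$

From the assignments satisfying the fourth-moment bound, greedily select a family whose members differ pairwise in at least $GH/2$ positions. Each selection excludes at most $2^{GH}|\mathcal V|^{GH/2}$ assignments. The family satisfies (11) and has size
$$Z\ge|\mathcal V|^{GH/2}\,2^{-GH-1}.$$
Hence $\log Z\gtrsim RN'I\log k$. Since $\log k\gtrsim\log(2+\min\{N',\log R,\log(1/\epsilon)\})$, the theorem follows. ∎
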